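# The Cramér–Rao Exponent for Blind Identification of Long Gaussian Multi-Input Channels: Known Whiteness Is Worth Twice the Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel of order $L$ with $m$ inputs, $p>m$ sensors and i.i.d. complex Gaussian coefficients is driven by white Gaussian inputs and observed in white Gaussian noise. For fixed $p$, $m$ and signal-to-noise ratio, the growth of the Cramér–Rao bound for blind identification is determined as $L\to\infty$. In probability, the trace of the inverse information per observation is $L^{p/(p-m)+o(1)}$ if the input spectrum is treated as unknown, and $L^{2p/(2p-m)+o(1)}$ if the inputs are known to be white. Knowledge of whiteness therefore changes the exponent exactly as doubling the number of sensors does.

**Key words:** Blind identification, multi-input channel, Cramér–Rao bound, spectral gap, Gaussian analytic function.

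## 1. Introduction

Second-order methods for blind channel identification are of two kinds. Some use the whiteness of the input ([16]), while the cross-relation method ([19]) uses no input spectrum. Fang and Chen [4] gave a strongly consistent recursive algorithm of the second kind which needs no noise statistics, and they raised the case of multidimensional inputs. Their proof rests on two nondegeneracy properties. The cross-relation matrix $C$ has a simple zero eigenvalue (their Lemma 2), and the symmetrized correlations of the channel with a unit vector cannot all vanish (proof of their Lemma 6). The second property also governs identification with a known white input.

Neither property says how accurately a long channel can be identified. Cramér–Rao bounds for a given channel are studied in [3]. Experiments on long channels show near-common zeros ([8]) and errors in the form of a common filter ([15]). For four random channels with 256 taps, [10] reports a relative spectral gap of $4.7\times10^{-5}$, and then proves error bounds under an additional subspace constraint. Recovery from auto- and cross-correlations is treated in [7, 17], with a stability constant in [17] that depends on the separation of zeros and on the end coefficients. These works do not give the growth of the error with the length of an unconstrained random channel.

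This paper finds that growth for both kinds of prior knowledge and all $1\le m<p$, when the coefficients are i.i.d. complex Gaussian and the inputs and noise are white Gaussian. The exponents of the Cramér–Rao bound are
$$\frac{p}{p-m}\quad\text{(input spectrum unknown)},\qquad \frac{2p}{2p-m}\quad\text{(inputs known to be white)}.$$
With three inputs and four sensors, for example, the orders are $L^4$ and $L^{8/5}$, whereas a known input sequence gives order $L$.

Near either end, a long channel looks like a Gaussian power series, whose law is Möbius invariant ([6]). A count of von Neumann dimensions, in the manner of [1, 2], shows that linear relations of a prescribed growth exist among its entries. The key difficulty is that these relations might span only some of the possible directions. We show that the space they span at a point is invariant under every infinitesimal symmetry fixing the value of the series there. The idea is modelled on the proof of the Grauert–Mülich theorem ([14]). The passage back to finite $L$ uses subharmonicity and the $\bar\partial$-method from Wolff's proof of the corona theorem ([5]).

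Section 2 defines the information. Section 3 lists the conditions and gives the auxiliary lemmas, one of which is proved in the Appendix. Section 4 contains the main theorems and a consequence for equalization. Section 5 concludes.

## 2. Information for Blind Identification

Let
$$\mathbf y_k=\sum_{i=0}^L h_i\mathbf s_{k-i}+\xi_k,\qquad h_i\in\mathbb C^{p\times m},\qquad h(z)=\sum_{i=0}^Lh_iz^i .$$
We write $\mathbb D$ for the unit disc, $\int_{\mathbb T}$ for the mean over the unit circle, $|\cdot|$ for the Euclidean (Frobenius) norm, and $\|g\|^2=\int_{\mathbb T}|g|^2$. The projection onto negative powers of $z$ is $P_-$. Let $\mathcal P$ be the space of $p\times m$ matrix polynomials of degree at most $L$, viewed as a real Euclidean space. For $g\in\mathcal P$ put $g^\sharp(z)=z^L\overline{g(1/\bar z)}$.

With unit white inputs and noise variance $c$, the output spectrum is $S=hh^*+cI$. By Whittle's formula ([18]), the Fisher information per observation in a direction $g\in\mathcal P$, after elimination of the nuisance parameters, is
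$$J(g)=\inf_{t,W}\int_{\mathbb T}\left|S^{-1/2}\,(gh^*+hg^*+hWh^*+tI)\,S^{-1/2}\right|^2. \tag{1}$$
Here $t\in\mathbb R$ accounts for the unknown noise variance. There are two cases.

* **Case I (input spectrum unknown).** $W$ ranges over the square integrable Hermitian $m\times m$ functions. Put $\mathcal N=\{hF_0:F_0\in\mathbb C^{m\times m}\}$.
* **Case II (inputs known to be white).** $W=0$. Put $\mathcal N=\{hF_0:F_0^*=-F_0\}$.

The quadratic form $J$ vanishes on $\mathcal N$, which represents the unavoidable constant matrix factor. We denote by $\lambda(J)$ its least eigenvalue on $\mathcal N^\perp$, and by $\operatorname{tr}J^{-1}$ the trace of its inverse there. Thus $N^{-1}\operatorname{tr}J^{-1}$ is the large-sample Cramér–Rao bound for the squared error from $N$ observations.

The following notation treats both cases together.

| | Case I | Case II |
|---|---|---|
| $V$ | $\mathbb C^{p\times m}$ | $\mathbb C^{p\times m}\times\mathbb C^{p\times m}$ |
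| $u$; $v$ attached to $h$; $g$ | $h$; $g$ | $(h,h^\sharp)$; $(g,g^\sharp)$ |
| $M_uF$, for $F\in\mathbb C^{m\times m}$ | $uF$ | $(u^1F,\,-u^2F^T)$ |
| $M_u^TG$, for $G\in V$ | $u^TG$ | $(u^1)^TG^1-(G^2)^Tu^2$ |
| $\Phi_u(v)$ | $(v_{\cdot b}\wedge u_{\cdot1}\wedge\dots\wedge u_{\cdot m})_{b\le m}$ | $v^1(u^2)^T+u^1(v^2)^T$ |
| degree $d$ of $\Phi$ in $u$ | $m$ | $1$ |
| $\sigma(u)$ | least singular value of $u$ | $\min\{\sigma(u^1),\sigma(u^2)\}$ |
| $\rho(u)$ | $\det(u^*u)^{1/2}$ | $\sigma(u)$ |

Superscripts 1, 2 denote components, and $u_{\cdot b}$ is the $b$th column. Set
$$n=\dim_{\mathbb C}V,\qquad q=m^2,\qquad a=\frac q{n-q}.$$
Then $1+a$ equals $p/(p-m)$ in Case I and $2p/(2p-m)$ in Case II.

We have $\Phi_u(M_uF)=0$, $|M_uF|\ge\sigma(u)|F|$, and
$$\rho(u)\operatorname{dist}(v,\operatorname{ran}M_u)\le|\Phi_u(v)|\le|u|^d\operatorname{dist}(v,\operatorname{ran}M_u). \tag{2}$$
In Case I the first inequality is an equality. In Case II, subtract some $M_uF$ from $v$ so that the columns of $v^1$ are orthogonal to those of $u^1$. The two terms of $\Phi_u(v)$ are then orthogonal, which gives the inequality.

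Finally, define
$$C(g)=\int_{\mathbb T}|\Phi_u(v)|^2 .$$
In Case I with $m=1$, this is the complex version of the matrix $C$ of [4] for a white input. In Case II, $C(g)=\|gh^*+hg^*\|^2$.

## 3. Auxiliary Lemmas

The following conditions are used throughout.

A1) The integers $1\le m<p$ and the noise variance $c>0$ are fixed, and $L\to\infty$.

A2) $\{\mathbf s_k\}$ and $\{\xi_k\}$ are i.i.d. circular Gaussian sequences with covariances $I$ and $cI$, independent of each other and of $h$.

A3) The entries of $h_0,\dots,h_L$ are i.i.d. circular Gaussian with mean zero and variance $1/(L+1)$.

Condition A2) serves only to identify (1) as the Fisher information. All probabilities below refer to the channel. The symbol $\lesssim$ hides a constant independent of $L$ and $z$, and $\lessapprox$ also hides a fixed power of $\log L$. We write $\delta=1-|z|$.

Let $H(z)=\sum_{k\ge0}H_kz^k$, where the $H_k$ are independent standard complex Gaussian vectors in $V$. Put $U=\sqrt{L+1}\,u$. The coefficients of $U$ with index below $L/2$ are also independent and standard. We may therefore realize the channel, for every $L$, so that
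$$U_k=H_k\qquad(k<L/2), \tag{3}$$
with any remaining taps independent of $H$.

We use a standard consequence of Bernstein's inequality and a union bound. If a centred Gaussian polynomial has degree at most $D$ and variance $\lesssim D$ on $\mathbb T$, then
$$\text{its maximum on }\overline{\mathbb D}\text{ is }\lesssim(D\log D)^{1/2}\text{ with probability at least }1-D^{-2}. \tag{4}$$

**LEMMA 1.** *Almost surely $\sigma(H(z))>0$ for all $z\in\mathbb D$. There is an event $\mathcal E$, with $P(\mathcal E)\to1$, on which $|h|^2+|h^\sharp|^2\lesssim\log L$ and $\sigma(h),\sigma(h^\sharp)\ge L^{-4}$ throughout $\overline{\mathbb D}$. With $\omega=\sigma(u)^{-2}\rho(u)^{-2}$,*
$$E\{\omega(z);\mathcal E\}\lessapprox(1+L\delta)^{d+1},\qquad E\int_{\mathbb T}\big(\rho(u)^{-2}+\sigma(u)^{-2}\big)\lesssim1. \tag{5}$$
*On $\mathcal E$ we have $C\lessapprox J$. Moreover, on $\mathcal E$,*
$$J(g)\lessapprox\|g-hF\|^2 \tag{6}$$
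*for every square integrable $m\times m$ function $F$, which is required to be skew-Hermitian in Case II.*

*Proof.* Let $Z$ be a standard Gaussian $p\times m$ matrix. Let $Z_{(b)}$ be $Z$ without its $b$th column, and $\Delta_b$ the distance from that column to the span of the others. Then $\Delta_b^2$ is a Gamma variable of shape $p-m+1\ge2$, independent of $Z_{(b)}$, and
$$\max_b\Delta_b^{-2}\le\sigma(Z)^{-2}\le\sum_b\Delta_b^{-2},\qquad \det Z^*Z=\Delta_b^2\det Z_{(b)}^*Z_{(b)}.$$
Both determinants are products of independent Gamma variables of shape at least 2, so their reciprocals are integrable. It follows that $P(\sigma(Z)<t)\lesssim t^4$. It also follows that $\sigma(Z)^{-4}$ and $\sigma(Z)^{-2}/\det Z^*Z$ have expectation $\lesssim\log(2+1/t)$ on $\{\sigma(Z)\ge t\}$.

Each of $h(z)$, $h^\sharp(z)$ is distributed as $\sqrt{\vartheta}\,Z$, where
$$(1+L\delta)^{-1}\lesssim\vartheta=\frac1{L+1}\sum_{k=0}^L|z|^{2k}\le1.$$
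This gives (5).

The upper bound in $\mathcal E$ follows from (4), and it makes $h$ and $h^\sharp$ Lipschitz with constant $L^2$. Take an $L^{-6}$-net of $\overline{\mathbb D}$ with $O(L^{12})$ points. At each point the probability that $\sigma<2L^{-4}$ is $O(L^{-14})$. Hence $P(\mathcal E)\to1$. The same argument on compact subdiscs, with mesh tending to zero, proves the assertion on $H$.

On $\mathcal E$, $cI\le S\lesssim(\log L)I$. Let $D$ be the matrix in parentheses in (1), and let $P^\perp$ project onto the orthogonal complement of the columns of $h(z)$. In Case I, $P^\perp D(I-P^\perp)=P^\perp gh^*$, so
$$|\Phi_u(v)|\le|h|^{m-1}\sigma(h)|P^\perp g|\le|h|^{m-1}|D|.$$
In Case II, $P^\perp DP^\perp=tP^\perp$, so $|gh^*+hg^*|\le(1+\sqrt p)|D|$. Thus $C\lessapprox J$. For (6), take $t=0$ and $W=-F-F^*$. □

For $x\in\mathbb D$ define
$$b_x(\zeta)=\frac{x-\zeta}{1-\bar x\zeta},\qquad j_x(\zeta)=\frac{(1-|x|^2)^{1/2}}{1-\bar x\zeta},\qquad H^{[x]}=j_x\cdot(H\circ b_x).$$
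The involution $b_x$ preserves the measure $d\mu=dA/\big(\pi(1-|\zeta|^2)^2\big)$, and $|j_x(\zeta)|^2(1-|\zeta|^2)=1-|b_x(\zeta)|^2$. Comparison of covariances shows that $H^{[x]}$ has the law of $H$. The cross-covariance of $H^{[x]}$ and $H$ tends to zero locally uniformly as $|x|\to1$. Consequently, an event invariant under all the maps $H\mapsto H^{[x]}$ has probability 0 or 1.

For $s>0$, let $\mathcal A_s$ be the Bergman space of holomorphic functions with
$$\|f\|_s^2=s\int_{\mathbb D}|f|^2(1-|\zeta|^2)^{s+1}d\mu<\infty .$$
The map $\pi_xf=j_x^{s+1}(f\circ b_x)$ is a unitary involution of $\mathcal A_s$. Write $\mathsf M_r$ for the mean over $|\zeta|=r$, and put $\ell=-\log(1-r^2)$. Since $\mathsf M_r|f|^2$ increases with $r$, and since $H(\zeta)$ has the law of $e^{\ell/2}H_0$ on $|\zeta|=r$,
$$\mathsf M_r|f|^2\le e^{s\ell}\|f\|_s^2,\qquad \mathsf M_r\log\rho(H)^2=d\,\ell+O_P(1)\quad(r\to1). \tag{7}$$

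Let $T:G\mapsto M_H^TG$ act from $\mathcal A_s^n$ to $\mathcal A_{s+1}^q$ on its maximal domain. Almost surely this domain contains the polynomials, because $E\|H\|_{s+1}^2<\infty$. Let $Q$ be the orthogonal projection onto $N_s=\ker T$, and let $1_i$ be the constant function equal to the $i$th basis vector. We denote by $\mathcal D^{1,2}$ the Gaussian Sobolev space of square integrable functions of $H$ with square integrable gradient ([13]).

**LEMMA 2.** *(i) If $s>a$, then $N_s\ne0$ a.s. (ii) If $0<s<a$, then a.s. the range of $T$ is not dense. (iii) For every $s>0$, the $\mathcal A_s^n$-valued variables $Q1_i$ belong to $\mathcal D^{1,2}$.*

The proof is given in the Appendix.

Put $E_s(x)=\{G(x):G\in N_s\}$. Replacing $H$ by $H^{[x]}$ replaces $N_s$ by $\pi_xN_s$. Therefore
$$\text{the law of }\big((1-|x|^2)^{1/2}H(x),\,E_s(x)\big)\text{ does not depend on }x. \tag{8}$$
The number $\max_x\dim E_s(x)$ is invariant, so it is a.s. constant. The maximum is attained outside a discrete set. By (8) and Fubini's theorem, $\dim E_s(0)$ equals this constant a.s.

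For $\theta=(X_1,Y_1,X_2,Y_2)$ with $X_i\in\mathbb C^{p\times p}$ and $Y_i\in\mathbb C^{m\times m}$, define linear maps of $V$ by
$$A_\theta u=(X_1u^1+u^1Y_1,\ X_2u^2+u^2Y_2),$$
$$\hat A_\theta G=(-X_1^TG^1+G^1Y_2,\ -X_2^TG^2+G^2Y_1).$$
In Case I the second components are deleted. The next lemma is the main step.

**LEMMA 3.** *Let $s>0$. Almost surely, $\hat A_\theta E_s(0)\subset E_s(0)$ for every $\theta$ with $A_\theta H_0=0$.*

*Proof.* Let $G_i=Q1_i$, and let $B$ be the $n\times n$ matrix with columns $G_i(0)$. It is the compression of $Q$ to the constants, so $0\le B\le I$ and $\operatorname{ran}B=E_s(0)$. Put $\Psi=\prod(\lambda_kI-B)$, the product being over the nonzero eigenvalues of $B$ with multiplicity. Then $\Psi$ is a positive multiple of the projection onto $E_s(0)^\perp$. Since the rank of $B$ is constant, the entries of $\Psi$ are fixed polynomials in those of $B$. They are therefore bounded elements of $\mathcal D^{1,2}$.

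By Lemma 2(iii) we may differentiate $M_H^TG_i=0$ with respect to $H$ in a polynomial direction $D$. This gives
$$M_H^T\partial_DG_i=-M_D^TG_i.$$
Hence $\partial_{zD}G_i-z\partial_DG_i$ and $\partial_{\mathrm iD}G_i-\mathrm i\partial_DG_i$ belong to $N_s$. Evaluating them at 0, we obtain, for $v\in V$,
$$\Psi\,\partial_{z^kv}B=0\quad(k\ge1),\qquad v\mapsto\Psi\,\partial_vB\ \text{ is complex linear}. \tag{9}$$

Suppose first that the four matrices in $\theta$ are skew-Hermitian, and write $A=A_\theta$, $\hat A=\hat A_\theta$. The flow $H\mapsto e^{tA}H$ preserves the law of $H$, and
$$M^T_{e^{tA}u}\,e^{t\hat A}G=e^{tY_1^T}(M_u^TG)e^{tY_2}.$$
So the flow takes $N_s$ to $e^{t\hat A}N_s$ and $B$ to $e^{t\hat A}Be^{-t\hat A}$. Its generator $\mathcal L$ thus satisfies $\mathcal LB=\hat AB-B\hat A$.

Let $\mathcal L_Kf=\sum_{k\le K}\langle AH_k,\nabla_kf\rangle$, where $\nabla_k$ is the gradient in the real coordinates of $H_k$. By (9), $\Psi\mathcal L_KB=\Psi\mathcal L_0B$ for all $K$. We now let $K\to\infty$. As a real matrix $A$ is antisymmetric, so Gaussian integration by parts gives
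$$E\{\chi\,\mathcal L_Kf\}=\tfrac12E\sum_{k\le K}\langle A\nabla_k\chi,\nabla_kf\rangle$$
for real polynomials $\chi,f$ in the coordinates, and then for all real $\chi,f\in\mathcal D^{1,2}$. The right side converges to a bounded antisymmetric form on $\mathcal D^{1,2}$.

Let $f$ be the real or imaginary part of an entry of $B$. For polynomial $\chi$ the limit is $-E\{f\mathcal L\chi\}=E\{\chi\mathcal Lf\}$. By continuity it is $E\{\chi\mathcal Lf\}$ for every $\chi\in\mathcal D^{1,2}$. Take for $\chi$ an entry of $\Psi$ times a smooth compactly supported function of finitely many coordinates. We conclude that $\Psi\mathcal LB=\Psi\mathcal L_0B$. Since $\Psi B=0$, this reads
$$\Psi\hat A_\theta B=\Psi\,\partial_vB\big|_{v=A_\theta H_0}\quad\text{a.s.} \tag{10}$$

By (9), both sides of (10) are complex linear in $\theta$. Applying (10) to a basis of the skew-Hermitian quadruples, we find that a.s. it holds for all $\theta$. When $A_\theta H_0=0$ it gives $\Psi\hat A_\theta B=0$, as required. □

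**LEMMA 4.** *If $s>a$, then $E_s(0)=\ker M_{H_0}^T$ a.s.*

*Proof.* We first describe the maps in Lemma 3. For this algebraic step, change coordinates by $u^i\mapsto P_iu^i$ and $G^i\mapsto P_i^{-T}G^i$, so that each component of $H_0$ becomes $\binom I0$. Write $G^i=\binom{Z_i}{W_i}$ with $Z_i$ of size $m\times m$. Then $\ker M_{H_0}^T$ is given by $Z_1=0$ in Case I and by $Z_2=Z_1^T$ in Case II. The maps $\hat A_\theta$ with $A_\theta H_0=0$ are
$$Z_1\mapsto Y_1^TZ_1+Z_1Y_2,\qquad W_1\mapsto R_1Z_1+D_1W_1+W_1Y_2,$$
together with the same formulas with indices exchanged. Here $Y_i,R_i,D_i$ are arbitrary.

A nonzero space of matrices closed under all left and right multiplications contains every matrix of that size. In Case I, therefore, $E_s(0)$ is the whole kernel whenever it is nonzero, for any $s>0$. Lemma 2(i) completes Case I.

Next we show that in Case I
$$N_s=0\ \text{ a.s.}\qquad\text{for }s<m/(p-m). \tag{11}$$
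Otherwise, by the preceding paragraph, there are a.s. $p-m$ vectors in $\mathcal A_s^p$ which are annihilated by $H^T$ and independent at 0. Their exterior product is a scalar function $f$ times the Hodge dual of the exterior product of the columns of $H$. By Lemma 1, $f$ is holomorphic, and $f(0)\ne0$. But (7) gives
$$\log|f(0)|^2\le\mathsf M_r\log|f|^2\le\big((p-m)s-m\big)\ell+O_P(1),$$
which is impossible as $r\to1$.

In Case II it suffices to take $m/(2p-m)<s<m/(p-m)$, since $N_s$ increases with $s$. By Lemma 2(i) there is a nonzero $G\in N_s$. The function $(H^1)^TG^1=(G^2)^TH^2$ cannot vanish identically, by (11). So it is nonzero outside a discrete set. By (8) and Fubini's theorem, $E_s(0)$ a.s. contains a vector with $Z_1\ne0$.

Applying a suitable $R_1$ to this vector gives a nonzero vector having only a $W_1$ component. Hence $E_s(0)$ contains all such vectors, and likewise all those having only a $W_2$ component. Left and right multiplications of $Z_1$ now give the whole kernel. □

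Fix $0<\varepsilon<1/3$ and put $\gamma=\max\{d-a-\varepsilon,0\}$. The function $\log|\Phi_u(v)|^2$ is subharmonic. Lemma 4 improves its sub-mean inequality. Given $r<1$, let $\mathcal B$ be the Hilbert space of $V$-valued power series with $\|u\|_{\mathcal B}^2=\sum_kr^k|u_k|^2$.

**LEMMA 5.** *There are $r<1$ and a Lipschitz function $\beta:\mathcal B\to[0,1]$, with $E\beta(H)\ge1-\varepsilon$, such that the following holds. For every $u\in\mathcal B$ and every $v$ holomorphic near $\{|\zeta|\le r\}$, the function $w=\log|\Phi_u(v)|^2$ satisfies*
$$w(0)\le\mathsf M_rw-\gamma\ell\beta(u).$$

*Proof.* If $\gamma=0$, take $\beta=1$. Otherwise choose $a<s<d-\gamma$. By Lemma 4 there is an $n\times(n-q)$ matrix $G$ with columns in $N_s$ which are orthonormal at 0.

The maximal minors of $M_H^T$ have no common zero in $\mathbb D$. Bézout's identity for holomorphic functions and Cramer's rule then give a holomorphic right inverse $X$ of $M_H^T$. For $u$ close to $H$ in $\mathcal B$, the matrix
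$$G_u=G-X(M_u^TX)^{-1}M_u^TG$$
is holomorphic near $\{|\zeta|\le r\}$, depends continuously on $u$, and satisfies $G_u^TM_u=0$. Thus
$$|G_u^Tv|\le|G_u|\operatorname{dist}(v,\operatorname{ran}M_u).$$
At 0 the reverse inequality holds with $|G_u|$ replaced by the least singular value $\sigma_0$ of $G_u(0)$.

Subharmonicity of $\log|G_u^Tv|^2$ and (2) now give $w(0)\le\mathsf M_rw+\Lambda_r(u)$ for every $v$, where
$$\Lambda_r(u)=\log\big(|u(0)|^{2d}/\sigma_0^2\big)+\log\mathsf M_r|G_u|^2-\mathsf M_r\log\rho(u)^2 .$$
The function $\Lambda_r$ is continuous at $H$. By (7), $\Lambda_r(H)\le(s-d)\ell+O_P(1)$.

Let $\mathcal O$ be the interior of the deterministic set of those $u\in\mathcal B$ for which $w(0)\le\mathsf M_rw-\gamma\ell$ for all $v$. We have shown that $P(H\in\mathcal O)\to1$ as $r\to1$. Fix $r$ so that this probability exceeds $1-\varepsilon$, and take $\beta(u)=\min\{1,K\operatorname{dist}(u,\mathcal O^c)\}$ with $K$ large. □

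We return to the polynomials $u,v$ attached to $h,g$. Define
$$\Sigma(z)=\sup\{|\Phi_u(v)(z)|^2:\ g\in\mathcal P,\ C(g)\le1\}.$$
Since $\Phi_u(v)$ has degree at most $(d+1)L$, we always have $\Sigma(z)\lesssim L$ on $\overline{\mathbb D}$.

**LEMMA 6.** *There is $c_1>0$ such that, for large $L$ and each $z$ with $\delta\ge1/L$,*
$$\Sigma(z)\lesssim L^{5m\varepsilon}\,\delta^{-1}(L\delta)^{-\gamma}$$
*with probability at least $1-\exp(-c_1L^\varepsilon)$.*

*Proof.* Let $w=\log|\Phi_u(v)|^2\not\equiv-\infty$, with Riesz measure $\nu=\pi^{-1}\partial\bar\partial w\,dA$. Apply Lemma 5 to $U^{[x]}$ and $v\circ b_x$. Since $\log|j_x|$ is harmonic, Jensen's formula gives
$$\int\log^+\frac{r^2}{|b_x(y)|^2}\,d\nu(y)\ge\gamma\ell\,\beta(U^{[x]}). \tag{12}$$

The Green function $\mathcal G(z,x)=-\log|b_z(x)|^2$ is superharmonic in $x$. Also $|b_x(y)|=|b_y(x)|$ and $\int\log^+(r^2/|\zeta|^2)\,d\mu=\ell$. Substituting $x=b_y(\zeta)$, we get
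$$\int\mathcal G(z,x)\log^+\frac{r^2}{|b_x(y)|^2}\,d\mu(x)\le\ell\,\mathcal G(z,y).$$
Integrate (12) against $\mathcal G(z,x)\,d\mu(x)$ and use $\mathcal G\ge1-|b_z|^2$. This yields $\int_{\mathbb D}\mathcal G(z,y)\,d\nu(y)\ge\gamma\Theta$, where
$$\Theta=\int_{L^{\varepsilon-1}\le1-|x|^2\le\delta L^{-\varepsilon}}\big(1-|b_z(x)|^2\big)\beta(U^{[x]})\,d\mu(x).$$
The Poisson–Jensen formula and Jensen's inequality therefore give
$$\Sigma(z)\le2\delta^{-1}e^{-\gamma\Theta}. \tag{13}$$

As $\gamma\le m$, this proves the lemma if $L\delta<L^{2\varepsilon}$. Assume now that $L\delta\ge L^{2\varepsilon}$. For $x=\sqrt t\,e^{\mathrm i\phi}$,
$$\big(1-|b_z(x)|^2\big)d\mu=k(x)\,\frac{d\phi}{2\pi}\frac{dt}{1-t},\qquad k(x)=\frac{1-|z|^2}{|1-\bar zx|^2}\le\frac2\delta .$$
On the region of integration, the angular mean of $k$ is $(1-|z|^2)/(1-t|z|^2)\in[1-L^{-\varepsilon},1]$.

We first estimate $E\Theta$. By (3), $E|H(y)-U(y)|^2\lesssim|y|^L/(1-|y|^2)$. Hence
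$$E\|H^{[x]}-U^{[x]}\|_{\mathcal B}^2\lesssim\mathsf M_{\sqrt r}|b_x|^L\to0$$
uniformly for $1-|x|^2\ge L^{\varepsilon-1}$. So $E\beta(U^{[x]})\ge1-2\varepsilon$ there for large $L$, and
$$E\Theta\ge(1-3\varepsilon)\log(\delta L^{1-2\varepsilon})\ge\log(L\delta)-5\varepsilon\log L .$$

Next, change $U$ by a polynomial $D$. On $|\zeta|=\sqrt r$ we have $|j_x(\zeta)|^2\lesssim1-t$, and rotating $x$ and $\zeta$ together rotates $b_x(\zeta)$. Hence the angular mean of $\|D^{[x]}\|_{\mathcal B}^2$ is $\lesssim(1-t)\|D\|^2$. By the Cauchy–Schwarz inequality, $\Theta$ changes by
$$\lesssim\|D\|\,\delta^{-1/2}\int_{0<1-t\le\delta L^{-\varepsilon}}(1-t)^{-1/2}dt\lesssim L^{-\varepsilon/2}\|D\|.$$

A $K$-Lipschitz function of a standard Gaussian vector falls more than 1 below its mean with probability at most $e^{-1/(2K^2)}$ ([9]). Applying this to $\Theta$ and using (13) completes the proof. □

## 4. Main Results

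We first bound the inverse of $C$ from above.

**THEOREM 1.** *Under A1) and A3), in both cases and for every $\varepsilon_0>0$, with probability tending to one $C$ is positive definite on $\mathcal N^\perp$ and*
$$\operatorname{tr}C^{-1}\le L^{1+a+\varepsilon_0}.$$

*Proof.* We work on $\mathcal E$. Write $M=M_{u(z)}$ and $\Phi=\Phi_u(v)$, and let $P^\perp$ project onto $(\operatorname{ran}M)^\perp$. For $g\in\mathcal P$, define on $\overline{\mathbb D}$ the least-squares coefficient
$$F=(M^*M)^{-1}M^*v.$$
Differentiating $M^*(v-MF)=0$ gives $\bar\partial F=(M^*M)^{-1}M'^*P^\perp v$. Put
$$\kappa=\partial\bar\partial\log\det M^*M=|P^\perp M'(M^*M)^{-1/2}|^2 .$$
By (2),
$$|\bar\partial F|^2\le\kappa\,\omega\,|\Phi|^2. \tag{14}$$

Let $\psi$ be $\log\det M^*M$ minus its minimum, so that $0\le\psi\le\Lambda$ for some $\Lambda\lesssim\log L$. For any vector polynomial $\chi$,
$$\partial\bar\partial\big(e^{\psi/\Lambda}|\chi|^2\big)\ge\kappa|\chi|^2/\Lambda.$$
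Green's formula then gives $\int_{\mathbb D}\kappa|\chi|^2(1-|z|^2)\,dA\lesssim\Lambda\|\chi\|^2$, which is Uchiyama's inequality. Also $\kappa\le L^{11}$ for large $L$, by Bernstein's inequality. With $\varpi=1-|z|^2+L^{-11}$, we obtain
$$\int_{\mathbb D}\kappa|\chi|^2\varpi\,dA\lessapprox\|\chi\|^2. \tag{15}$$

For an $m\times m$ polynomial $\chi$, Stokes' formula gives
$$\int_{\mathbb T}z\operatorname{tr}(\chi F)=\frac1\pi\int_{\mathbb D}\operatorname{tr}(\chi\,\bar\partial F)\,dA.$$
Take the supremum over $\|\chi\|\le1$. By (14), (15) and the Cauchy–Schwarz inequality,
$$\|P_-F\|^2\lessapprox\int_{\mathbb D}\frac{\omega|\Phi|^2}{\varpi}\,dA. \tag{16}$$

Let $F_0=\int_{\mathbb T}F$. In Case II, at a point of $\mathbb T$ the matrix $F$ is the unique minimizer of $|g-hF|^2+|g+hF^*|^2$. This expression is unchanged under $F\mapsto-F^*$, so $F$ is skew-Hermitian. Hence $hF_0\in\mathcal N$ and $\|F-F_0\|^2=2\|P_-F\|^2$.

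In Case I, passing to $(h^\sharp,g^\sharp)$ replaces $F$ by $\bar F$ on $\mathbb T$ and preserves $C(g)$. The positive powers in $F$ are thus bounded by (16) for the reversed channel. That channel has the law of $h$, so its term is estimated in the same way, and we omit it from the formulas.

Since $|g-hF|\le|\Phi|/\rho(u)$ on $\mathbb T$, we arrive at
$$\operatorname{dist}(g,\mathcal N)^2\le\|g-hF_0\|^2\lessapprox\int_{\mathbb D}\frac{\omega|\Phi|^2}{\varpi}\,dA+\int_{\mathbb T}\frac{|\Phi|^2}{\rho(u)^2}. \tag{17}$$
In particular, $C(g)=0$ implies $g\in\mathcal N$.

Sum (17) over a $C$-orthonormal basis of $\mathcal N^\perp$. The left sides add up to $\operatorname{tr}C^{-1}$. For each real coordinate of $\Phi(z)$, the squares add up to at most $\Sigma(z)$. Therefore
$$\operatorname{tr}C^{-1}\lessapprox\int_{\mathbb D}\frac{\omega\,\Sigma}{\varpi}\,dA+L\int_{\mathbb T}\rho(u)^{-2}.$$

Now take expectations on $\mathcal E$. By (5) and $\Sigma\lesssim L$, the last term and the region $\delta<1/L$ contribute $\lessapprox L$. For $\delta\ge1/L$, use (5) and Lemma 6. The exceptional event of that lemma is negligible, because the integrand is bounded by a power of $L$ on $\mathcal E$. Since $d+1-\gamma\le1+a+\varepsilon$,
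$$E\{\operatorname{tr}C^{-1};\mathcal E\}\lessapprox L+L^{5m\varepsilon}\int_{1/L}^1\delta^{-2}(L\delta)^{1+a+\varepsilon}\,d\delta\lesssim L^{1+a+(5m+1)\varepsilon}.$$
Markov's inequality, with $\varepsilon$ small, proves the theorem. □

To show that the exponent is exact, we construct a common filter whose product with $h$ is very nearly a channel of order $L$.

**THEOREM 2.** *Assume A1)–A3). Let $\Gamma_L$ be any one of $\operatorname{tr}J^{-1}$, $1/\lambda(J)$, $\operatorname{tr}C^{-1}$, $1/\lambda(C)$. Then, in probability,*
$$\frac{\log\Gamma_L}{\log L}\longrightarrow
\begin{cases}\dfrac{p}{p-m}&\text{if the input spectrum is unknown (Case I)},\\[3mm]
\dfrac{2p}{2p-m}&\text{if the inputs are known to be white (Case II)}.\end{cases}$$

*Proof.* Since $C\lessapprox J$ on $\mathcal E$, each of the four quantities satisfies
$$1/\lambda(J)\lessapprox\Gamma_L\lessapprox\operatorname{tr}C^{-1}.$$
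By Theorem 1, it suffices to show for each $0<s<a$ that $\lambda(J)\le L^{-1-s+o_P(1)}$.

By Lemma 2(ii), some nonzero bounded functional on $\mathcal A_{s+1}^q$ annihilates the range of $T$. We have $\|z^l\|_{s+1}^2\asymp(l+1)^{-s-1}$. Applying the functional to $T(z^jv)$, $v\in V$, we obtain matrices $f_l\in\mathbb C^{m\times m}$, depending only on $H$, such that
$$\sum_l(l+1)^{s+1}|f_l|^2=1,\qquad\sum_{k\ge0}M_{H_k}f_{j+k}=0\quad(j\ge0). \tag{18}$$
The series $f=\sum_{l\ge0}f_lz^{-l-1}$ converges absolutely on $\mathbb T$. By (3) and (18), the coefficient of $z^{-j-1}$ in $M_Uf$ is
$$\sum_{k\ge L/2}M_{U_k-H_k}f_{j+k}.$$

Split $U-H$ into the blocks $2^{i-1}L\le k<2^iL$, $i\ge0$. By (4), with probability tending to one, the $i$th block has maximum $\lesssim(2^iL\log(2^iL))^{1/2}$ for every $i$. This block meets only the terms of $f$ with $l\ge2^{i-1}L$. By (18), their sum has norm $\lesssim(2^iL)^{-(s+1)/2}$. Summing over $i$ and dividing by $\sqrt{L+1}$, we find
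$$\|P_-(M_uf)\|^2\lesssim L^{-1-s}\log L. \tag{19}$$

Put $F=f$ in Case I and $F=f-f^*$ in Case II. Let $g\in\mathcal P$ consist of the powers $0,\dots,L$ of $hF$. The negative powers of $hF$ form $P_-(hf)$. Powers above $L$ occur only in Case II, where they come from $hf^*$. Their norm is $\|P_-(h^\sharp f^T)\|$, because $z^L\overline{hf^*}=h^\sharp f^T$. In both cases, then, $\|g-hF\|=\|P_-(M_uf)\|$. By (6) and (19),
$$J(g)\lessapprox L^{-1-s}. \tag{20}$$

It remains to keep $g$ away from $\mathcal N$. By the law of large numbers, each Fourier coefficient of $h^*h$ converges in probability to that of the constant $pI$. The function $F$ is continuous, has mean zero and does not depend on $L$. Uniform approximation by trigonometric polynomials gives
$$\int_{\mathbb T}h^*h\to pI,\qquad\int_{\mathbb T}h^*hF\to0,\qquad\|hF\|^2\to p\|F\|^2$$
in probability. Hence $\operatorname{dist}(g,\mathcal N)^2\to p\|F\|^2>0$. Together with (20), this gives the required bound on $\lambda(J)$. □

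The exponent of Case I also governs equalization of a known channel.

**COROLLARY.** *Under A1) and A3), the least noise gain $\|X\|^2$ of a causal zero-forcing equalizer without delay,*
$$X(z)=\sum_{k\ge0}X_kz^k,\qquad X(z)h(z)=I,$$
*is $L^{p/(p-m)+o(1)}$ in probability. No bound is imposed on the length of $X$.*

*Proof.* We use Case I. If $Xh=I$, then $f_l=\int_{\mathbb T}z^{l+1}XP_-(hf)$ for the function $f$ in (18). Fixing $l$ with $f_l\ne0$ and using (19) gives the lower bound.

Conversely, let $f=\sum_{l\ge0}f_lz^{-l-1}$ be any square integrable function. Put $e=P_-(hf)$ and $g=hf-e\in\mathcal P$. By (6) and Theorem 2, there is a constant matrix $F_0$ with
$$\|h(f-F_0)\|^2\le L^{1+a+o_P(1)}\|e\|^2,$$
uniformly in $f$. Since $f_0=\int_{\mathbb T}z(f-F_0)$, it follows from (5) that
$$|\operatorname{tr}f_0|^2\le m\,\|\sigma(h)^{-1}\|^2\,\|h(f-F_0)\|^2\le L^{1+a+o_P(1)}\|e\|^2 .$$
By the Riesz representation theorem there is a causal $X$ with $\|X\|^2\le L^{1+a+o_P(1)}$ and $\int_{\mathbb T}z\operatorname{tr}(Xhf)=\operatorname{tr}f_0$ for all $f$. This identity means that $Xh=I$. □

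## 5. Concluding Remarks

In both cases the exponent is $n/(n-q)$. At a single frequency, this is the number of channel parameters divided by the number that the output spectrum determines. The proof also explains the doubling. If the input spectrum is unknown, a misleading common filter has to fit only one end of the impulse response. If the inputs are known to be white, the filter must be all-pass to first order, and so it has to fit both ends at once.

The results concern complex Gaussian coefficients of equal variance, and the term $o(1)$ is not quantified. Real or non-Gaussian coefficients and other delay profiles are not covered. The Cramér–Rao bound is a local, large-sample quantity, and we have not constructed an estimator attaining it for a sample size growing with $L$. A recursive algorithm that does so in Case II would be of particular interest.

## Appendix

*Proof of Lemma 2.* We use the following facts about a von Neumann algebra with a faithful normal finite trace $\tau$ ([11, 12]). Its closed, densely defined affiliated operators form a $*$-algebra, and none of them properly extends another. The initial and final projections in a polar decomposition have equal traces. The spaces $L^k(\tau)$ satisfy Hölder's inequality, and $\tau$ is cyclic on them.

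*The trace.* Let $\tilde H$ be an independent copy of $H$. Write $\mathcal A_s^n\oplus\mathcal A_{s+1}^q$ as a sum of scalar spaces $\mathcal A_{s_i}$, with constants $1_i$, and let $\pi_x$ act on each summand. The vectors $k_x^i=\pi_x1_i$ are the normalized reproducing kernels. Thus the squared norm of a vector $G$ in this sum is
$$\sum_is_i\int|\langle G,k_x^i\rangle|^2d\mu(x). \tag{21}$$

Let $\mathcal M$ be the von Neumann algebra of essentially bounded random operators on this space which satisfy, a.s. for each $x$,
$$O(H^{[x]},\tilde H^{[x]})=\pi_xO(H,\tilde H)\pi_x .$$
Define $\tau(O)=\sum_is_iE\langle O1_i,1_i\rangle$. Invariance of the law gives
$$E|\langle O1_i,k_x^j\rangle|^2=E|\langle Ok_x^i,1_j\rangle|^2. \tag{22}$$
By (21) and (22), $\tau(O^*O)=\tau(OO^*)$. If this number is zero, then $O$ a.s. annihilates each $k_x^i$, so $O=0$. Thus $\tau$ is a faithful normal finite trace. The projections onto the two summands have traces $ns$ and $q(s+1)$.

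*Assertions (i) and (ii).* The closed operator $T$ obeys the same transformation rule, so it is affiliated with $\mathcal M$. By polar decomposition, the projection onto the closure of its range has trace $ns-\tau(Q)$, and this is at most $q(s+1)$.

If $s>a$, then $ns>q(s+1)$, so $\tau(Q)>0$. If $s<a$, the range projection has trace less than $q(s+1)$. The events in (i) and (ii) therefore have positive probability. Being invariant, they have probability one.

*Moments of $T$.* Let $\Pi$ be the spectral projection of $|T|$ for $(\lambda,\infty)$, where $\lambda>0$. We use $|M_u^TG|\le|u||G|$ and $(1-|x|^2)|H(x)|^2=|H^{[x]}(0)|^2$, followed by the change of variables in (22). This gives
$$\lambda^2\tau(\Pi)\le s(s+1)\sum_{i,j\le n}\int E\big\{|H^{[x]}(0)|^2|\langle\Pi1_i,k_x^j\rangle|^2\big\}d\mu=(s+1)E\{|H_0|^2Y\},$$
where $Y=\sum_{j\le n}\|\Pi1_j\|_s^2$. Here $0\le Y\le n$ and $EY=\tau(\Pi)/s$. Hölder's inequality yields $\lambda^2\tau(\Pi)\lesssim\tau(\Pi)^{1-1/k}$ for every $k$, that is, $\tau(\Pi)\lesssim\lambda^{-2k}$. So $T$ lies in every $L^k(\tau)$ with $k<\infty$. The same holds for the operator $\tilde T$ built from $\tilde H$.

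*Assertion (iii).* For $t\in\mathbb C$ put
$$T_t=\frac{T+t\tilde T}{\sqrt{1+|t|^2}},\qquad\tilde T_t=\frac{\tilde T-\bar tT}{\sqrt{1+|t|^2}}.$$
Since affiliated operators have no proper affiliated extensions, these are the operators built from the corresponding combinations of $H$ and $\tilde H$. Those combinations again form an independent standard pair.

For $\eta>0$ let $R_t=(\eta+T_tT_t^*)^{-1}$ and $R=R_0$. It follows that $\tau(\tilde T_tT_t^*R_t)$ does not depend on $t$. The resolvent identity gives, in every $L^k(\tau)$,
$$R_t=R-R\,(t\tilde TT^*+\bar tT\tilde T^*)\,R+O(|t|^2).$$
Let $Q_\eta=I-T^*RT=\eta(\eta+T^*T)^{-1}$ on $\mathcal A_s^n$. The coefficient of $\bar t$ in $\tau(\tilde T_tT_t^*R_t)$ must vanish, which means that
$$\tau(\tilde TQ_\eta\tilde T^*R)=\tau(TT^*R)\le q(s+1). \tag{23}$$

Now let $H^\phi=H\cos\phi+\tilde H\sin\phi$. The $L^2(\tau)$-derivative of $Q_\eta(H^\phi)$ at $\phi=0$ is $-D-D^*$, where $D=T^*R\tilde TQ_\eta$. Since $RTT^*R\le R$ and $Q_\eta^2\le Q_\eta$, (23) gives $\tau(D^*D)\le q(s+1)$. By rotation invariance, the derivative has the same norm at every $\phi$. As $\eta\downarrow0$, $Q_\eta\to Q$ in $L^2(\tau)$. Therefore
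$$s\sum_{i\le n}E\|Q(H^\phi)1_i-Q(H)1_i\|_s^2\le4q(s+1)\phi^2. \tag{24}$$

Let $G_{(j)}$ be the component of $Q1_i$ in the $j$th Wiener chaos. By Mehler's formula, the $i$th expectation in (24) equals
$$2\sum_j(1-\cos^j\phi)\,E\|G_{(j)}\|_s^2 .$$
Divide by $\phi^2$ and let $\phi\to0$. Fatou's lemma gives $\sum_jjE\|G_{(j)}\|_s^2<\infty$, which is the criterion for membership in $\mathcal D^{1,2}$ ([13]). □
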